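# A Short Proof of Estimation Consistency for the Network Vector Autoregressive Model with Latent Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Xu and Fan (2022) showed that least squares consistently estimates the parameters and node memberships of a grouped network vector autoregression, even when too many groups are fitted. This paper proves their theorem from a variance calculation, the Cauchy–Schwarz inequality and a counting argument. The proof uses no concentration inequality, covering argument or union bound, and it never tracks the estimated memberships of a node's neighbors. It needs only four moments of the noise and gives sharper rates. The same lemmas also give short proofs of their other three theorems, on selecting the number of groups, exact recovery after refinement, and asymptotic normality.

## 1 Introduction

Time series observed on the nodes of a large network seldom share one set of dynamics. The network vector autoregression of Zhu et al. (2017) gives every node the same coefficients, and Zhu and Pan (2020) let them vary over latent groups. Zhu, Xu and Fan (2022), henceforth ZXF, let each network effect depend on the groups at both ends of an edge.

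In their model, node $i\in\{1,\dots,N\}$ follows a known set $\mathcal N_i$ of $n_i\ge1$ other nodes. It has a fixed covariate vector $\mathbf z_i\in\mathbb R^p$ and an unknown membership $g_i$. The observations $Y_{i0},\dots,Y_{iT}$ obey

$$
Y_{it}=\frac1{n_i}\sum_{j\in\mathcal N_i}\beta_{g_ig_j}Y_{j(t-1)}+\nu_{g_i}Y_{i(t-1)}+\mathbf z_i^\top\boldsymbol\zeta_{g_i}+\varepsilon_{it}. \tag{1.1}
$$

The main theorem of ZXF, their Theorem 1, gives convergence rates for least squares when the fitted number of groups $G$ is at least the true number $G_0$. They identify two obstacles to proving it. The estimated membership of a node depends on those of its neighbors, and $\boldsymbol\zeta_g$ can only be identified by pooling nodes whose memberships are unknown.

Both obstacles can be kept out of the probabilistic part of the proof. Whatever the memberships are, the coefficients fitted at node $i$ lie in a fixed box whose side lengths have a bounded sum. One random variable per node therefore controls the loss under all memberships at once. The loss is an average over nodes, so only the second moments of these variables are needed. Pooling is then a deterministic step.

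### 1.1 Comparison to existing works

The model, the conditions and the four results reproved here are due to ZXF, as is the idea of setting aside nodes of large out-degree. Their proofs are in a supplement that was not available to me, so my comparison rests on their main text. Their Theorem 1 assumes independent sub-Gaussian noise and pays a factor $(\bar n+\log N)^2$, where $\bar n$ is the root mean square out-degree. The argument below pays the mean out-degree instead. It uses none of their lemmas.

I know of no other proof of that theorem. Ren et al. (2022, 2024) extend the framework to matrix and tensor series. There the covariates vary in time, and a network effect depends only on the group of the receiving unit. Andreou, Baek and Pipiras (2027) treat (1.1) with an unknown network, Gaussian noise and no covariates, using the Hanson–Wright inequality. These settings do not contain the present one.

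The closest ideas come from panel data. Bonhomme and Manresa (2015) compare the fitted loss with the true loss, bound the noise term by Cauchy–Schwarz, and cross-classify units by true and estimated group. Liu et al. (2020) allow too many groups. Cytrynbaum (2020) sharpens their rates for linear models through a Fuk–Nagaev inequality and an iteration.

Several other devices used below are standard. Absorbing the noise term into the quadratic term is the basic inequality of least squares (van de Geer, 2000). Passing from centers to memberships is a usual step for $k$-means (Lei and Rinaldo, 2015). Splitting a dependent sum into independent families goes back to Hoeffding (1963). The contribution here is the reduction of the network problem to these tools through one node-wise inequality, Lemma 2.

### 1.2 Main Contributions and Organization

The first contribution is a short, elementary proof of ZXF's Theorem 1 in a stronger form. It occupies Appendix A.1 and cites no outside result. The second is a derivation of their Theorems 2–4 from the same lemmas. The only further tools are Bernstein's inequality, with the basic facts on sub-Gaussian norms, and the martingale central limit theorem.

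Section 2 states the results on estimation, Section 3 states those on inference, and Section 4 concludes. All proofs are in the Appendix. Conditions and theorems are numbered as in ZXF.

**Notations.** Write $[G]=\{1,\dots,G\}$. The Euclidean, $\ell_1$, maximum and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$. For a random variable, $\|X\|_{L_q}=(E|X|^q)^{1/q}$. A superscript $0$ marks true values. The positive constants $c$ and $C$ may change from line to line, but they never depend on $N$, $T$, $G$, the node or the fitted values. Limits are taken as $(N,T)\to\infty$, with $p$ and $G_0$ fixed.

## 2 Model Estimation

Let $\boldsymbol\theta_g=(\nu_g,\boldsymbol\zeta_g^\top)^\top$ and $\mathbb G=(g_1,\dots,g_N)\in[G]^N$. The estimator $(\widehat{\boldsymbol\theta},\widehat{\boldsymbol\beta},\widehat{\mathbb G})$ minimizes $Q=N^{-1}\sum_iQ_i$ over the parameter space of Condition 4, where

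$$
Q_i=\frac1T\sum_{t=1}^T\Big(Y_{it}-\frac1{n_i}\sum_{j\in\mathcal N_i}\beta_{g_ig_j}Y_{j(t-1)}-\nu_{g_i}Y_{i(t-1)}-\mathbf z_i^\top\boldsymbol\zeta_{g_i}\Big)^2 .
$$

### 2.1 Conditions for Estimation Consistency

In vector form, (1.1) is $\mathbf y_t=\mathbf B\mathbf y_{t-1}+\boldsymbol\mu_z+\boldsymbol\varepsilon_t$. Row $i$ of $\mathbf B$ has $\nu_{g_i}$ on the diagonal, $\beta_{g_ig_j}/n_i$ in the columns $j\in\mathcal N_i$, and zeros elsewhere. The data follow the stationary solution at the true values; Remark 2 covers other starting values.

**Condition 1** (Distribution). The $\varepsilon_{it}$ are i.i.d. with mean zero and variance $\sigma^2>0$, and $Ee^{u\varepsilon_{it}}\le e^{\sigma_1^2u^2/2}$ for all $u$. The covariates satisfy $\max_i\|\mathbf z_i\|_\infty\le C$.

**Condition 2** (True Parameters). (a) For some $\rho\in(0,1)$, $|\beta^0_{gh}|+|\nu_g^0|\le\rho$ for all $g,h\in[G_0]$. (b) For some $c_0>0$, $\|\boldsymbol\theta_g^0-\boldsymbol\theta_h^0\|^2\ge c_0$ whenever $g\ne h$.

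**Condition 3** (Network Structure A). For all $g,h\in[G_0]$, the proportions $N^{-1}\sum_iI(g_i^0=g)$ and $N^{-1}\sum_in_i^{-1}\sum_{j\in\mathcal N_i}I(g_i^0=g,g_j^0=h)$ have limits that are at least $c_\pi>0$.

**Condition 4** (Parameter Space). The entries of $\boldsymbol\theta$ and $\boldsymbol\beta$ range over a fixed interval $[-R,R]$ that contains the true values.

**Condition 5** (Fixed-effect Identifiability). There are $\varepsilon_z\in[0,1)$ and $\tau_{\min}>0$ such that, for large $N$, every subset $\mathcal S$ of a true group with $|\mathcal S|\ge c_0N^{\varepsilon_z}$ satisfies $\lambda_{\min}(\sum_{i\in\mathcal S}\mathbf z_i\mathbf z_i^\top)\ge\tau_{\min}|\mathcal S|$.

### 2.2 Estimation Consistency with an Over-specified $G$

For $g\in[G]$, let $\chi(g)$ be the most frequent true membership among the nodes with $\widehat g_i=g$. The membership error rate is

$$
\widehat\varrho_{NT}=\frac1N\sum_{i=1}^NI\{g_i^0\ne\chi(\widehat g_i)\}.
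$$

The out-degrees enter through

$$
n_{av}=\frac1N\sum_in_i,\qquad \bar n=\Big(\frac1N\sum_in_i^2\Big)^{1/2},\qquad n_{\max}=\max_in_i,\qquad F(K)=\frac1N\sum_iI(n_i>K).
$$

The rate in ZXF is $r_{NT}$, defined by

$$
n_{up}=\inf\Big\{K\ge1:\frac{F(K)}{K^2}\le\frac{(\bar n+\log N)^2}{T}\Big\},\qquad r_{NT}=\frac{n_{up}^2(\bar n+\log N)^2}{T}.
$$

The infimum is attained because $F$ is right-continuous. Also $1\le n_{av}\le\bar n$. Hence

$$
F(n_{up})\le r_{NT},\qquad n_{av}/T\le n_{up}n_{av}/T\le r_{NT}. \tag{2.1}
$$

**Theorem 1.** *Assume Conditions 1, 2, 4 and 5, and fix $G\ge G_0$. For any nonrandom sequence $K=K_{NT}\ge1$,*

(a) $\widehat\varrho_{NT}=O_p\big(Kn_{av}/T+F(K)+N^{-1+\varepsilon_z}\big)$;

(b) $N^{-1}\sum_i|\widehat\nu_{\widehat g_i}-\nu^0_{g_i^0}|^2+N^{-1}\|\widehat{\mathbf B}-\mathbf B^0\|_F^2=O_p(n_{av}/T)$;

(c) $N^{-1}\sum_i\|\widehat{\boldsymbol\zeta}_{\widehat g_i}-\boldsymbol\zeta^0_{g_i^0}\|^2=O_p\big(Kn_{av}/T+F(K)+N^{-1+\varepsilon_z}\big)$.

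*In particular, the left sides of (a) and (c) are $O_p(r_{NT}+N^{-1+\varepsilon_z})$, and the left side of (b) is $O_p(r_{NT})$.*

The proof is in Appendix A.1.

The last sentence is ZXF's Theorem 1, which also assumes Condition 3 and $r_{NT}\to0$. The general form is stronger. For bounded out-degrees, the choice $K=n_{\max}$ replaces their $(\log N)^2/T$ by $1/T$, however fast $N$ grows.

### 2.3 Consistent Selection of $G_0$

Let $\widehat Q_G$ be the minimum of $Q$ with $G$ groups. Let $\widehat G$ minimize $\mathrm{GIC}(G)=\log\widehat Q_G+\lambda_{NT}G$ over any range of $G$ that contains $G_0$, where $\lambda_{NT}>0$.

**Theorem 2.** *Assume Conditions 1–5 and $r_{NT}\to0$. If $\lambda_{NT}n_{up}\to0$ and $n_{av}/(T\lambda_{NT})\to0$, then $P(\widehat G=G_0)\to1$.*

The proof is in Appendix A.2. The last hypothesis is implied by the corresponding one in ZXF, namely $n_{up}(\bar n+\log N)^2/(T\lambda_{NT})\to0$.

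## 3 Model Inference

In this section $G=G_0$, and two further conditions of ZXF are imposed.

**Condition 6** (Group Identifiability). For all $g\ne h$ in $[G_0]$ and all $i$, $|\nu_g^0-\nu_h^0|+|\mathbf z_i^\top(\boldsymbol\zeta_g^0-\boldsymbol\zeta_h^0)|\ge c_0$.

**Condition 7** (Network Structure B). For all $g,h\in[G_0]$, $\sum_in_i^{-2}\sum_{j\in\mathcal N_i}I(g_i^0=g,g_j^0=h)\ge c_0N$.

### 3.1 Membership Refinement

The loss $Q_i$ depends on the parameters and memberships only through $\phi=(\boldsymbol\theta_{g_i},(\beta_{g_ig_j})_{j\in\mathcal N_i})$, so it can be written $Q_i(\phi)$. Let $\widehat\phi_i$ be the value of $\phi$ at the estimator.

Let $\widehat\Phi_i$ be the set of all vectors $(\widehat{\boldsymbol\theta}_g,(\widehat\beta_{kk_j})_{j\in\mathcal N_i})$ with labels $g,k,k_j\in[G]$. Let $\phi_i^\dagger$ minimize $Q_i$ over $\widehat\Phi_i$, and let $g_i^\dagger$ be its label $g$. The refinement of ZXF is

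$$
(\widehat g_i^{\,r},\phi_i^r)=\begin{cases}(\widehat g_i,\widehat\phi_i)&\text{if }Q_i(\widehat\phi_i)\le(1+T^{-1/2})Q_i(\phi_i^\dagger),\\ (g_i^\dagger,\phi_i^\dagger)&\text{otherwise.}\end{cases} \tag{3.1}
$$

### 3.2 Asymptotic Normality

**Theorem 3.** *Assume Conditions 1–7, $G=G_0$, and $\delta_{NT}:=n_{\max}^2n_{up}(n_{\max}+\log N)/\sqrt T\to0$. Then*

(a) $\max_i\big\{|\widehat\nu_{\widehat g_i^r}-\nu^0_{g_i^0}|^2+|\mathbf z_i^\top(\widehat{\boldsymbol\zeta}_{\widehat g_i^r}-\boldsymbol\zeta^0_{g_i^0})|^2\big\}=o_p\big(1/(n_{\max}n_{up})\big)$;

(b) *after a permutation of the labels, $P(\widehat g_i^{\,r}=g_i^0\text{ for all }i)\to1$.*

For the last theorem, let $\boldsymbol\xi_g=(\beta_{g1},\dots,\beta_{gG},\boldsymbol\theta_g^\top)^\top$. Given memberships, (1.1) is the regression $Y_{it}=\mathcal X_{i(t-1)}^\top\boldsymbol\xi_{g_i}+\varepsilon_{it}$. The entries of $\mathcal X_{i(t-1)}$ are $n_i^{-1}\sum_{j\in\mathcal N_i}Y_{j(t-1)}I(g_j=h)$ for $h\in[G]$, followed by $Y_{i(t-1)}$ and $\mathbf z_i$.

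Let $\widehat{\boldsymbol\xi}_g^{\,r}$ be the ordinary least squares estimator under the refined memberships. Let $\mathcal X^0_{i(t-1)}$ use the true memberships, let $N_g$ be the size of true group $g$, and put

$$
\mathbf H_g=\frac1{N_gT}\sum_{i:g_i^0=g}\sum_{t=1}^T\mathcal X^0_{i(t-1)}\mathcal X^{0\top}_{i(t-1)} .
$$

**Theorem 4.** *Under the hypotheses of Theorem 3, suppose that $E\mathbf H_g$ converges to a positive definite matrix $\boldsymbol\Sigma^{(g)}$. Then, after the same permutation,*

$$
\sqrt{N_gT}\,(\widehat{\boldsymbol\xi}_g^{\,r}-\boldsymbol\xi_g^0)\xrightarrow{d}N\big(0,\sigma^2(\boldsymbol\Sigma^{(g)})^{-1}\big).
$$

Theorems 3 and 4 are proved in Appendix A.3.

## 4 Concluding Remarks

The consistency theory of model (1.1) reduces to one inequality for the loss at a single node. Averaging it over nodes gives Theorems 1 and 2, and taking its maximum gives Theorem 3. Tail bounds are needed only for that maximum.

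Two questions are left open. The inequality ignores that different nodes share coefficients, so the factor $n_{av}$ in Theorem 1(b) may not be optimal. Also, like ZXF's theorems, these results concern the global minimizer of $Q$, which an iterative algorithm need not find.

## Appendix: Technical Proofs

### A.1 Proof of Theorem 1

Let $m_j=EY_{jt}$. Put $u_{0t}=1$ and $u_{jt}=Y_{j(t-1)}-m_j$ for $j\in[N]$. For any two series $U,V$ among $u_0,\dots,u_N,\varepsilon_1,\dots,\varepsilon_N$, define

$$
\Delta(U,V)=\frac1T\sum_{t=1}^T\{U_tV_t-E(U_tV_t)\}.
$$

**Lemma 1.** *We have $|m_j|\le C$, $\|U_t\|_{L_4}\le C$ and $\|\Delta(U,V)\|_{L_2}\le C/\sqrt T$.*

*Proof.* The absolute row sums of $(\mathbf B^0)^a$ are at most $\rho^a$, and $\mathbf y_t=\sum_{a\ge0}(\mathbf B^0)^a(\boldsymbol\mu_z^0+\boldsymbol\varepsilon_{t-a})$. This bounds $m_j$. By Minkowski's inequality, it also shows that each series has the form

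$$
U_t=\sum_{a\ge0}U_{t,a},\qquad U_{t,a}\text{ a function of }\boldsymbol\varepsilon_{t-a}\text{ alone},\qquad\|U_{t,a}\|_{L_4}\le C\rho^a. \tag{A.1}
$$

Indeed, for $u_j$ with $j\ge1$, the term $U_{t,a}$ is the $j$th entry of $(\mathbf B^0)^{a-1}\boldsymbol\varepsilon_{t-a}$ for $a\ge1$. For $u_0$ and $\varepsilon_i$, only the term $a=0$ is present.

Fix $a$ and $b$. The products $U_{t,a}V_{t,b}$ and $U_{s,a}V_{s,b}$ are independent unless $|t-s|\in\{0,|a-b|\}$. Their average over $t$ therefore has variance at most $C\rho^{2(a+b)}/T$. Summing the standard deviations over $a$ and $b$ finishes the proof. ∎

A *candidate* at node $i$ is any vector $\phi=(\nu,\boldsymbol\zeta,(b_j)_{j\in\mathcal N_i})$ with entries in $[-R,R]$. Every choice of $G$, parameters and memberships produces one, with $b_j=\beta_{g_ig_j}$. The error of a candidate is the vector $\mathbf d=\mathbf d(\phi)$, indexed by $J_i=\{0,i\}\cup\mathcal N_i$, with entries

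$$
d_i=\nu-\nu^0_{g_i^0},\qquad d_j=\frac{b_j-\beta^0_{g_i^0g_j^0}}{n_i}\ \ (j\in\mathcal N_i),\qquad d_0=\mathbf z_i^\top(\boldsymbol\zeta-\boldsymbol\zeta^0_{g_i^0})+\sum_{j\ne0}d_jm_j .
$$

These are defined so that the residual at time $t$ is $\varepsilon_{it}-\sum_{j\in J_i}d_ju_{jt}$. Set $\omega_0=\omega_i=1$ and $\omega_j=1/n_i$ for $j\in\mathcal N_i$. Every candidate then satisfies

$$
|d_j|\le C\omega_j,\qquad\text{where }\sum_{j\in J_i}\omega_j=3. \tag{A.2}
$$

Write $Q_i^0=T^{-1}\sum_t\varepsilon_{it}^2$ for the loss at the truth, and define

$$
\eta_i^2=\sum_{j\in J_i}\Big(|\Delta(u_j,\varepsilon_i)|+\sum_{k\in J_i}\omega_k|\Delta(u_j,u_k)|\Big)^2 .
$$

This variable involves no fitted quantity.

**Lemma 2.** *We have $E\eta_i^2\le Cn_i/T$. Simultaneously for all candidates at node $i$,*

$$
c\|\mathbf d\|^2-C\eta_i^2\le Q_i(\phi)-Q_i^0\le C\|\mathbf d\|_1^2+C\eta_i^2 .
$$

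*Proof.* By Lemma 1 and (A.2), each of the $n_i+2$ terms of $\eta_i^2$ has mean at most $C/T$.

Let $\boldsymbol\Gamma=(Eu_{jt}u_{kt})_{j,k\in J_i}$. Since $Eu_{jt}\varepsilon_{it}=0$, expanding the squared residual gives

$$
Q_i(\phi)-Q_i^0=\mathbf d^\top\boldsymbol\Gamma\mathbf d+\sum_{j\in J_i}d_j\Big\{\sum_{k\in J_i}d_k\Delta(u_j,u_k)-2\Delta(u_j,\varepsilon_i)\Big\}.
$$

Apply (A.2) to $d_k$ and Cauchy–Schwarz to the sum over $j$. The last term is then at most $C\|\mathbf d\|\eta_i$ in absolute value.

For $j\ge1$, $u_{jt}$ equals $\varepsilon_{j(t-1)}$ plus a centered function of earlier noise. Also, the entries of $\boldsymbol\Gamma$ are bounded. Hence

$$
d_0^2+\sigma^2\sum_{j\ne0}d_j^2\le\mathbf d^\top\boldsymbol\Gamma\mathbf d\le C\|\mathbf d\|_1^2 .
$$

Both bounds now follow from $xy\le sx^2+y^2/(4s)$ with a small constant $s>0$. ∎

The remaining step is deterministic. Consider any fit $(\boldsymbol\theta,\boldsymbol\beta,\mathbb G)$ with $G\ge1$ groups. Let $\phi_i$ be its candidate at node $i$, let $\varrho$ be its membership error rate, and put

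$$
L=\frac1N\sum_{i=1}^N\|\mathbf d(\phi_i)\|^2 .
$$

**Lemma 3.** *For large $N$, every fit and every $K\ge1$,*

$$
\varrho+\frac1N\sum_i\|\boldsymbol\theta_{g_i}-\boldsymbol\theta^0_{g_i^0}\|^2\le C\{KL+F(K)+GN^{-1+\varepsilon_z}\}.
$$

*Proof.* The definition of $d_0$, the bound on $m_j$ and (A.2) show that any candidate at node $i$ satisfies

$$
e_i(\phi):=|\nu-\nu^0_{g_i^0}|^2+|\mathbf z_i^\top(\boldsymbol\zeta-\boldsymbol\zeta^0_{g_i^0})|^2\le C\|\mathbf d\|_1^2\le C\min\{1,n_i\|\mathbf d\|^2\}. \tag{A.3}
$$

Treating $n_i\le K$ and $n_i>K$ separately gives $N^{-1}\sum_ie_i(\phi_i)\le C\{KL+F(K)\}$.

Partition the nodes into the $GG_0$ cells $\mathcal S_{gh}=\{i:g_i=g,\ g_i^0=h\}$. If $|\mathcal S_{gh}|\ge c_0N^{\varepsilon_z}$, Condition 5 gives

$$
|\mathcal S_{gh}|\,\|\boldsymbol\theta_g-\boldsymbol\theta_h^0\|^2\le C\sum_{i\in\mathcal S_{gh}}e_i(\phi_i). \tag{A.4}
$$

For a smaller cell, the left side of (A.4) is at most $CN^{\varepsilon_z}$ by Condition 4. Summing over cells bounds the second term of the lemma.

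Finally, let $\kappa(g)$ index a true center $\boldsymbol\theta_h^0$ nearest to $\boldsymbol\theta_g$. If $g_i^0\ne\kappa(g_i)$, then $\|\boldsymbol\theta_{g_i}-\boldsymbol\theta^0_{g_i^0}\|^2\ge c_0/4$ by Condition 2(b) and the triangle inequality. The majority map $\chi$ makes no more errors than $\kappa$. So $\varrho$ is at most $4/c_0$ times the second term. ∎

*Proof of Theorem 1.* Let $Q^0=N^{-1}\sum_iQ_i^0$ and $\bar\eta^2=N^{-1}\sum_i\eta_i^2$. Let $L_G$ be the value of $L$ at the estimator with $G$ groups. Averaging Lemma 2 over nodes gives, for all $G\ge1$ at once,

$$
\widehat Q_G-Q^0\ge cL_G-C\bar\eta^2,\qquad E\bar\eta^2\le Cn_{av}/T. \tag{A.5}
$$

If $G\ge G_0$, the true model is a feasible fit, with the surplus groups left empty. Thus $\widehat Q_G\le Q^0$, and

$$
L_G\le C\bar\eta^2=O_p(n_{av}/T). \tag{A.6}
$$

The entries $d_j$ with $j\ne0$ of $\mathbf d(\widehat\phi_i)$ are the possibly nonzero entries in row $i$ of $\widehat{\mathbf B}-\mathbf B^0$. So the left side of (b) is at most $2L_G$. Parts (a) and (c) follow from (A.6) and Lemma 3. The last sentence of the theorem follows from (2.1) with $K=n_{up}$. ∎

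**Remark 1.** The proof used only that the vectors $\boldsymbol\varepsilon_t$ are i.i.d. over time, with mean zero, uniformly bounded fourth moments of their entries, and covariance at least $\sigma^2\mathbf I_N$. Theorem 1 therefore allows heavy tails and common shocks across nodes.

**Remark 2.** Suppose that $\mathbf y_0$ is independent of later noise and has uniformly sub-Gaussian entries, for instance bounded constants. Then $\mathbf y_t$ differs from the stationary solution $\mathbf y_t^*$ by $(\mathbf B^0)^t(\mathbf y_0-\mathbf y_0^*)$, whose entries have sub-Gaussian norm at most $C\rho^t$. Each sample moment changes by $O(1/T)$ in sub-exponential norm. All the lemmas thus remain valid, with means taken under the stationary law.

Nodes that follow nobody may also be admitted. Drop their network term and read $n_i$ as $1$ in the bounds. This raises $n_{av}$ by at most one and leaves the rate $r_{NT}$ valid.

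### A.2 Proof of Theorem 2

Lemma 1 gives $Q^0\to\sigma^2$ in probability. By (A.5), $\bar\eta^2=o_p(\lambda_{NT})$. Since $\widehat Q_{G_0}\le Q^0$, (A.5) shows that, with probability tending to one, for all $G$,

$$
\mathrm{GIC}(G)-\mathrm{GIC}(G_0)\ge\log\Big(1+\frac{cL_G-C\bar\eta^2}{Q^0}\Big)+\lambda_{NT}(G-G_0).
$$

For $G>G_0$, the right side is at least $\lambda_{NT}-o_p(\lambda_{NT})$, uniformly in $G$.

For $G<G_0$, the map $\chi$ misses an entire true group, so $\widehat\varrho_{NT}\ge c_\pi/2$ for large $N$. Apply Lemma 3 with $K=n_{up}$. Since $F(n_{up})\le r_{NT}\to0$, it gives $L_G\ge c/n_{up}$ for large $N$ and $T$. As $\lambda_{NT}=o(1/n_{up})$, the right side is at least $\{c-o_p(1)\}/n_{up}$.

Hence, with probability tending to one, the difference is positive for every $G\ne G_0$. ∎

### A.3 Proofs of Theorems 3 and 4

For $\alpha=1,2$, let $\|X\|_{\psi_\alpha}=\inf\{s>0:E\exp(|X/s|^\alpha)\le2\}$. We use three standard facts (Vershynin, 2018, Section 2.7 and Theorem 2.8.1).

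- Products satisfy $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$.
- Centering increases the $\psi_1$ norm by at most a constant factor.
- Independent centered $X_1,\dots,X_n$ with $\|X_t\|_{\psi_1}\le s$ satisfy Bernstein's inequality $P(|\sum_tX_t|\ge x)\le2\exp[-c\min\{x^2/(ns^2),x/s\}]$. In particular, $\|\sum_tX_t\|_{\psi_1}\le Cs\sqrt n$.

**Lemma 4.** *We have $M:=\max_{U,V}|\Delta(U,V)|=O_p(\log N/\sqrt T)$.*

*Proof.* By Condition 1 and the triangle inequality, (A.1) also holds with the $\psi_2$ norm. So the centered products $U_{t,a}V_{t,b}-E(U_{t,a}V_{t,b})$ have $\psi_1$ norm at most $C\rho^{a+b}$.

If $a=b$, these products are independent over $t$. If $a\ne b$, split them into two families by the parity of $\lfloor t/|a-b|\rfloor$. Within a family, no two products share a noise vector, so they are independent.

Apply Bernstein's inequality to each family and sum over $a$ and $b$. This gives $\|\Delta(U,V)\|_{\psi_1}\le C/\sqrt T$. A union bound over the $(2N+1)^2$ pairs completes the proof. ∎

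*Proof of Theorem 3.* Write $L=L_{G_0}$. By (A.6), $n_{\max}L=O_p(n_{\max}^2/T)=o_p(1)$.

*Step 1: each $\widehat\Phi_i$ contains a candidate close to the truth.* Give each edge $(i,j)$, $j\in\mathcal N_i$, the weight $n_i^{-2}$. Fix true labels $h$ and $h'$. By Condition 7, the edges from group $h$ to group $h'$ weigh at least $c_0N$ in total. So, for some pair $(g,g')$, those among them with $(\widehat g_i,\widehat g_j)=(g,g')$ weigh at least $c_0N/G_0^2$.

Each such edge contributes its weight times $(\widehat\beta_{gg'}-\beta^0_{hh'})^2$ to $NL$. The edges leaving one node weigh at most $1$ in total, so $|\mathcal S_{gh}|\ge c_0N/G_0^2$. For large $N$, (A.3) and (A.4) apply to this cell, and we obtain

$$
|\widehat\beta_{gg'}-\beta^0_{hh'}|^2+\|\widehat{\boldsymbol\theta}_g-\boldsymbol\theta^0_h\|^2\le Cn_{\max}L. \tag{A.7}
$$

By Condition 2(b), with probability tending to one no label $g$ satisfies (A.7) for two different $h$. We work on this event. There are only $G_0$ labels, so $g$ depends on $h$ alone, through a permutation. Relabel so that $g=h$, and write $g'=g'(h,h')$.

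For a node $i$ with $g_i^0=h$, take

$$
\phi_i^*=\big(\widehat{\boldsymbol\theta}_h,\ (\widehat\beta_{h,\,g'(h,g_j^0)})_{j\in\mathcal N_i}\big)\in\widehat\Phi_i .
$$

By (A.7), $\|\mathbf d(\phi_i^*)\|_1^2\le Cn_{\max}L$ for all $i$.

*Step 2: the refined candidate is also close.* Both cases of (3.1) give $Q_i(\phi_i^r)\le(1+T^{-1/2})Q_i(\phi_i^*)$. Apply the lower bound of Lemma 2 to $\phi_i^r$ and the upper bound to $\phi_i^*$. This yields

$$
\|\mathbf d(\phi_i^r)\|^2\le C\big(T^{-1/2}Q_i^0+n_{\max}L+\eta_i^2\big).
$$

For every $i$, we have $Q_i^0\le\sigma^2+M$ and $\eta_i^2\le Cn_{\max}M^2$. Hence (A.3) and Lemma 4 give

$$
n_{\max}n_{up}\max_ie_i(\phi_i^r)=O_p\Big(\frac{n_{\max}^2n_{up}}{\sqrt T}+\frac{n_{\max}^3n_{up}\{n_{\max}+(\log N)^2\}}{T}\Big)=O_p(\delta_{NT}+\delta_{NT}^2).
$$

This proves (a).

If some node $i$ has $\widehat g_i^{\,r}=h\ne g_i^0$, then Condition 6 and the triangle inequality give

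$$
c_0\le C\|\widehat{\boldsymbol\theta}_h-\boldsymbol\theta_h^0\|+\{2e_i(\phi_i^r)\}^{1/2}.
$$

By (A.7) and (a), the right side is $o_p(1)$ uniformly in $i$ and $h$. This proves (b). ∎

*Proof of Theorem 4.* Each entry of $\mathcal X^0_{i(t-1)}$ is a nonrandom linear combination of $u_{0t},\dots,u_{Nt}$ whose coefficients have bounded $\ell_1$ norm. By Lemma 1, these entries have bounded fourth moments, and $\mathbf H_g-E\mathbf H_g=O_p(T^{-1/2})$. Thus $\mathbf H_g\to\boldsymbol\Sigma^{(g)}$ in probability.

By Theorem 3(b), with probability tending to one,

$$
\sqrt{N_gT}\,(\widehat{\boldsymbol\xi}_g^{\,r}-\boldsymbol\xi_g^0)=\mathbf H_g^{-1}\mathbf s_g,\qquad\text{where }\ \mathbf s_g=\frac1{\sqrt{N_gT}}\sum_{t=1}^T\sum_{i:g_i^0=g}\mathcal X^0_{i(t-1)}\varepsilon_{it}.
$$

Fix a vector $\mathbf v\ne0$ and order the pairs $(t,i)$ lexicographically. The terms of $\mathbf v^\top\mathbf s_g$ are then martingale differences. Their conditional variances sum to $\sigma^2\mathbf v^\top\mathbf H_g\mathbf v$. Their fourth moments sum to $O(1/(N_gT))$, which implies the Lindeberg condition.

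A martingale difference array that satisfies the Lindeberg condition, and whose summed conditional variances converge in probability to a positive constant, has asymptotically normal row sums with mean zero and that variance (Billingsley, 1995, Theorem 35.12). By the Cramér–Wold device, $\mathbf s_g\xrightarrow{d}N(0,\sigma^2\boldsymbol\Sigma^{(g)})$. Slutsky's lemma completes the proof. ∎
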